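# Matching bounds on the cost of shooting with logarithmic penalties for time-invariant linear quadratic problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider time-invariant linear quadratic problems with normalized data and $m$ bounded controls, and their logarithmic penalization with parameter $\varepsilon\ge0$. We estimate the worst-case number of coefficients needed to describe the penalized solution to accuracy $\delta$ by piecewise polynomials. If $\max(\delta,\sqrt\varepsilon)=m^{-\lambda^2}$, this number is $m^{(1+o(1))\lambda}$ as $\lambda\to\infty$ with $\log\log(1/\delta)=o(\log m)$. It is therefore not polynomial in the dimensions and the number of digits. For fixed integer $\lambda$ and system matrices of norm at most $1/4$, the same exponent, up to an additive constant, governs the computation of the initial costate. There the upper bound counts real arithmetic operations, and the lower bound assumes the nonuniform strong exponential time hypothesis.

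**Key-words:** Optimal control, logarithmic penalty, shooting, interior point methods, complexity, lower bounds

## 1 Introduction

We study the problem

$$
\operatorname*{Min}_u\ \frac12\int_0^1\big(|y|^2+|u-\hat u|^2\big)\,dt;\qquad \dot y=Ay+Bu,\quad y(0)=y_0,\quad a\le u(t)\le b, \tag{$P$}
$$

with $y(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The data do not depend on time. Using Euclidean and operator norms, we normalize them by

$$
\|A\|,\ \|B\|,\ |y_0|\le1,\qquad |\hat u_i|\le1,\qquad -1\le a_i<b_i\le1. \tag{1}
$$

This is the linear quadratic problem of Bonnans and Guilbaud [2, section 2], with unit horizon, unit control weight and zero target. The penalized problem $(P_\varepsilon)$ has the additional cost

$$
-\varepsilon\sum_{i=1}^m\int_0^1[\log(u_i-a_i)+\log(b_i-u_i)]\,dt,
$$

and $(P_0)$ means $(P)$. With $z$ denoting the opposite of the costate, the optimality system consists of

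$$
\dot y=Ay+Bu,\qquad \dot z=-A^Tz+y,\qquad u=\pi_\varepsilon(\sigma),\qquad \sigma=\hat u+B^Tz, \tag{2}
$$

together with $y(0)=y_0$ and $z(1)=0$. Here $\pi_0$ is the projection onto $[a,b]$. For $\varepsilon>0$, the component $\pi_{\varepsilon,i}$ is the inverse of the increasing function

$$
\varphi_i(v)=v-\frac{\varepsilon}{v-a_i}+\frac{\varepsilon}{b_i-v},\qquad a_i<v<b_i.
$$

The *shooting function* $\Psi_\varepsilon$ maps $z(0)$ to $z(1)$. Each evaluation requires an integration of (2).

The penalty was proposed in [2] to make $\Psi_\varepsilon$ smooth and to avoid determining the constrained arcs, and convergence as $\varepsilon\downarrow0$ was proved there. Later work gave error expansions (Alvarez et al. [1]), convergence of path following (Weiser [12]) and extensions to state constraints (Malisani [9]). Concerning the integration itself, second order Runge–Kutta estimates are due to Dontchev, Hager and Veliov [4]. Finiteness of the number of switchings was studied by Brunovský [3] and Sussmann [10].

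In finite dimension, the logarithmic penalty solves convex quadratic programs in time polynomial in the dimension and the number of digits. Since (2) is analytic for $\varepsilon>0$, one may hope to strengthen the results of [2] in the same way. We show that this fails, and determine by how much.

Let $S$ be the worst-case number of coefficients per component in a piecewise polynomial approximation of accuracy $\delta$ to the solution of $(P_\varepsilon)$. Write $\theta=\max(\delta,\sqrt\varepsilon)=m^{-\lambda^2}$. When $\lambda\to\infty$ and $\log\log(1/\delta)=o(\log m)$, we prove that

$$
\log S=(1+o(1))\sqrt{\log m\,\log(1/\theta)}. \tag{3}
$$

We know of no earlier estimate of this form. The reason for the exponent is that one passage through the loop $u\to y\to z\to u$ can multiply the number of junctions by about $m$. At time scale $m^{-j}$, the passage divides amplitudes by $m^{2j}$. Thus $m^\lambda$ oscillations can survive at amplitude about $m^{-\lambda^2}$.

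Several ideas come from elsewhere. Multiplying oscillations by composition is familiar for neural networks (Telgarsky [11]). Layers of decreasing size, reset by running them backwards, occur in Kawamura's hardness proof for Lipschitz differential equations [8]. Our difficulty is that an optimality system is symmetric, so each layer reacts on the previous one. To obtain the constant in (3), we compensate this reaction exactly. The last proof also uses Williams' splitting of variables [13] and geometrically decreasing weights as in Fearnley et al. [5]. A related reduction, from satisfiability to the quadrature of neural networks, is in Feischl et al. [6].

Section 2 gives the upper bound, and section 3 gives the lower bound and (3). Section 4 treats the computation of the initial costate alone.

## 2 Upper bounds

### 2.1 Setting and notations

The letter $C$ denotes absolute constants, and $m$ is assumed larger than an absolute constant $m_0$. The dimension $n$ is arbitrary.

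The maps $\pi_\varepsilon$ are 1-Lipschitz. Schauder's theorem, applied to the control, gives a solution of (2) with $y(0)=y_0$ and $z(1)=0$. By strong convexity, it is the unique solution of $(P_\varepsilon)$.

An *$\varepsilon$-extremal* is a solution of (2) with $y(0)=y_0$ and $|z(0)|\le m/4$. By Gronwall's lemma it satisfies $|y|,|z|,|u|\le m$. The solution of $(P_\varepsilon)$ is an $\varepsilon$-extremal, since it has $|z|\le C\sqrt m$.

**Lemma 1** *One has $|\pi_{\varepsilon,i}-\pi_{0,i}|\le\sqrt\varepsilon$. The triples $(y,z,u)$ solving $(P_\varepsilon)$ and $(P)$ differ uniformly by at most $C\sqrt{m\varepsilon}$. So do an $\varepsilon$-extremal and a $0$-extremal with the same initial value.*

**Proof.** Let $v=\pi_{\varepsilon,i}(s)$ and $v'=\pi_{0,i}(s')$. Then $(v'-s')(v'-v)\le0$, and

$$
(v-s)(v-v')=\varepsilon\frac{v-v'}{v-a_i}+\varepsilon\frac{v'-v}{b_i-v}\le\varepsilon .
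$$

Hence $(v-v')^2\le(s-s')(v-v')+\varepsilon$. Taking $s=s'$ gives the first claim, and the third follows by Gronwall's lemma.

For the difference of the two optimal solutions,

$$
\frac d{dt}(\Delta z\cdot\Delta y)=|\Delta y|^2+\Delta\sigma\cdot\Delta u\ge|\Delta u|^2-m\varepsilon .
$$

The product vanishes at both ends, so $\|\Delta u\|_{L^2}^2\le m\varepsilon$. The uniform bounds follow from (2) and the first claim. ■

### 2.2 Extremals without penalty

We call $(-\infty,a_i]$, $[a_i,b_i]$ and $[b_i,\infty)$ the *modes* of the $i$th control.

**Proposition 1** *Given a $0$-extremal and an integer $L\ge1$, one can divide $[0,1]$ into at most $(6mL^2)^L$ intervals of length at most $m^{-L}$, on each of which:*

(i) *$(y,z,u)$ is within $m^{3-(L-1)^2}$ of a polynomial of degree at most $(L+1)(L+2)$;*

(ii) *each $\sigma_i$ stays within $m^{3-(L-1)^2}$ of a single mode.*

**Proof.** Set $\mu_j=33^jm^{1-j(j-1)}$. We build nested partitions. An interval of level $j$ has length at most $h=m^{-j}$. It carries a polynomial $\tilde u$, of degree at most $j(j+1)$, with $|u-\tilde u|\le\mu_j$. At level $0$ take $[0,1]$ and $\tilde u=0$.

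Consider an interval of level $j$ with left end $s$. Let $T(t)$ be the Taylor polynomial of degree $j$ of $e^{tA}$, and put

$$
\begin{aligned}
\tilde y(t)&=T(t-s)y(s)+\int_s^tT(t-r)B\tilde u(r)\,dr,\\
\tilde z(t)&=T(s-t)^Tz(s)+\int_s^tT(r-t)^T\tilde y(r)\,dr .
\end{aligned}\tag{4}
$$

These polynomials have degree at most $(j+1)(j+2)$. For $|t|\le h$ we have $\|T(t)\|\le3$ and $\|e^{tA}-T(t)\|\le3h^{j+1}$. Since $mh^{j+1}\le h^2\mu_j$,

$$
|y-\tilde y|\le6mh^{j+1}+3h\mu_j\le9h\mu_j,\qquad
|z-\tilde z|\le6mh^{j+1}+27h^2\mu_j\le\mu_{j+1}. \tag{5}
$$

Set $\tilde\sigma=\hat u+B^T\tilde z$. Cut the interval into $m$ equal parts, and also at the roots of the nonconstant polynomials among $\tilde\sigma_i-a_i$ and $\tilde\sigma_i-b_i$. For $j<L$, this gives at most $m+2m(j+1)(j+2)\le6mL^2$ pieces.

On each piece, every $\tilde\sigma_i$ remains in one mode. Hence $\pi_0(\tilde\sigma)$ is a polynomial within $\mu_{j+1}$ of $u$, which completes the induction.

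Since $\mu_L\le m^{2-(L-1)^2}$, point (ii) holds at level $L$. One more application of (4) and (5) gives (i). ■

### 2.3 Penalized extremals

We first extend $\pi_\varepsilon$ to complex arguments. For real $s$ and $\varepsilon>0$, set

$$
\rho_i(s)=\max\{\sqrt\varepsilon,\ \operatorname{dist}(s,\{a_i,b_i\})\},
$$

and let $D_i(s)$ be the open complex disc with center $s$ and radius $\rho_i(s)/8$.

**Lemma 2** *The function $\pi_{\varepsilon,i}$ has a holomorphic 1-Lipschitz extension to $D_i(s)$. Suppose that $s$ is within $\kappa\ge2\sqrt\varepsilon$ of a mode, and let $\Lambda_i$ be the affine function equal to $\pi_{0,i}$ on that mode. Then $|\pi_{\varepsilon,i}-\Lambda_i|\le2\kappa$ on $D_i(s)$.*

**Proof.** Drop the index $i$. Let $v=\pi_\varepsilon(s)$ and $d=\min(v-a,b-v)$. We have $\operatorname{Re}(1+\zeta)^{-2}\ge1/2$ for $|\zeta|\le1/4$. Therefore, on the disc $|w-v|\le d/4$,

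$$
\operatorname{Re}\varphi'(w)=1+\operatorname{Re}\frac{\varepsilon}{(w-a)^2}+\operatorname{Re}\frac{\varepsilon}{(b-w)^2}\ge1+\frac{\varepsilon}{2d^2}.
$$

So $\varphi$ expands distances on this disc by at least that factor. By Rouché's theorem, its image contains the open disc of radius $(d+\varepsilon/d)/8$ around $s$. As $|s-v|\le\varepsilon/d$, we have $\rho(s)\le d+\varepsilon/d$. This proves the first claim, and the extension takes its values within $d/4$ of $v$.

If $\operatorname{dist}(s,\{a,b\})\le\kappa$, then $D(s)$ has radius at most $\kappa/8$, and $|\pi_\varepsilon(s)-\Lambda(s)|\le\sqrt\varepsilon+\kappa$. The second claim follows from the Lipschitz bounds.

Otherwise $s$ belongs to the mode. If the mode is a half-line, then $\Lambda$ is constant and $d\le|v-\Lambda|\le\sqrt\varepsilon$, so the error is at most $5\sqrt\varepsilon/4$. If the mode is $[a,b]$, then $d\ge\sqrt\varepsilon$, and the error is $|\varphi(w)-w|\le8\varepsilon/(3d)\le2\kappa$. ■

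We can now bound the number of Taylor steps along any penalized extremal.

**Theorem 1** *Let $L\ge6$ be an integer and $m^{3-(L-1)^2}\le\sqrt\varepsilon\le m^{-9}$. For every $\varepsilon$-extremal there are times $0=t_0<\dots<t_K=1$, with*

$$
K\le C(6mL^2)^L\,mL^4\log m,
$$

*such that $(y,z,u)$ extends holomorphically to each disc $|\zeta-t_l|<2(t_{l+1}-t_l)$, with norm at most $Cm$.*

**Proof.** Apply proposition 1 to the $0$-extremal with the same initial value. Let $I$ be one of the intervals, let $s$ be its left end, and put $h=m^{-L}$. By lemma 1, each $\sigma_i$ stays on $I$ within $\kappa=m\sqrt\varepsilon$ of one mode. Let $\Lambda$ be the corresponding affine map.

Let $(\bar y,\bar z,\bar\sigma)$ solve (2) with $\pi_\varepsilon$ replaced by $\Lambda$, starting from $(y,z)(s)$. This solution is entire and bounded by $Cm$ for $|\zeta-s|\le1$. Let $P$ be the Taylor polynomial of degree $L$ of $\bar\sigma$ at $s$. Cauchy's estimates give

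$$
|\bar\sigma-P|\le Cm(2h)^{L+1}\le\sqrt\varepsilon/200,\qquad |P'|\le Cm,\qquad\text{for }|\zeta-s|\le2h. \tag{6}
$$

By lemma 2, $|\pi_\varepsilon(\sigma)-\Lambda(\sigma)|\le2\sqrt m\,\kappa$ on $I$. Gronwall's lemma then gives

$$
|(y,z)-(\bar y,\bar z)|\le C\sqrt m\,\kappa h\le\sqrt\varepsilon/200. \tag{7}
$$

Let $\mathcal R$ be the set of complex roots of the nonconstant polynomials among $P_i-a_i$ and $P_i-b_i$. It has at most $2mL$ elements. For $t\in I$ put

$$
r(t)=\min\Big\{h,\ \max\Big\{\frac{\sqrt\varepsilon}{m^2},\ \frac{\operatorname{dist}(t,\mathcal R)}{100L}\Big\}\Big\}.
$$

Then

$$
|P_i(\zeta)-P_i(t)|\le\rho_i(P_i(t))/50\qquad\text{for }|\zeta-t|\le r(t). \tag{8}
$$

Indeed, if $|\zeta-t|\le\sqrt\varepsilon/m^2$, this follows from the bound on $P'$. Otherwise, factoring $P_i-a_i$ gives $|P_i(\zeta)-P_i(t)|\le(e^{1/100}-1)|P_i(t)-a_i|$, and the same holds with $b_i$.

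Now solve (2) in complex time from a point $t\in I$. Consider a disc with center $t$ and radius at most $r(t)$, on which the solution exists and $\sigma_i(\zeta)\in D_i(\sigma_i(t))$ for all $i$. Lemma 2 and Gronwall's lemma along rays show that (7) holds on this disc as well. With (6) and (8) we obtain

$$
|\sigma_i(\zeta)-\sigma_i(t)|\le\frac{\sqrt\varepsilon}{50}+\frac{\rho_i(P_i(t))}{50}\le\frac{\rho_i(\sigma_i(t))}{16}.
$$

The solution thus remains in a compact subset of the domain of the vector field. It therefore extends to the disc of radius $r(t)$, where it is bounded by $Cm$.

Cross $I$ by steps $t\mapsto t+r(t)/2$, shortening the last one. Since $r$ is 1-Lipschitz, each full step contributes at least $1/3$ to $\int_I dt/r(t)$. Summing the contributions of the roots gives

$$
\int_I\frac{dt}{r(t)}\le1+2mL\cdot200L\Big(1+\log\frac{m^2}{\sqrt\varepsilon}\Big)\le CmL^4\log m .
$$

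The result follows by summing over the intervals $I$. ■

## 3 A matching lower bound

### 3.1 Construction of oscillating solutions

When $A=0$, the unpenalized optimality system reads

$$
\ddot z=G(z):=B\pi_0(\hat u+B^Tz),\qquad \dot z(0)=y_0,\qquad z(1)=0. \tag{9}
$$

We build $G$ as a sum of *units*. A unit is a force $z\mapsto\beta\,\Pi_{[0,b]}(\beta\cdot z+c)$, where $b>0$ and $\Pi$ denotes projection. Each unit corresponds to one control.

Let $k$ be an integer larger than an absolute constant $k_0$, and put $\eta=1/k$ and $q=4k+1$. Constants in $O(\eta)$ are absolute, and $\mathbf e_j$ is the $j$th basis vector.

Let $G$ be a sum of units in $\mathbb R^j$. A *stroke of duration $h$ and speed $v>0$* is a solution $Z$ of $\ddot Z=G(Z)$ on $[0,h]$ such that, for some $\ell,v',g$:

(a) $Z(0)=0$, $\dot Z(0)=v\mathbf e_j$, $Z(h)=\ell\mathbf e_j$, $\dot Z(h)=v'\mathbf e_j$, and $v\le\dot Z_j\le(1+\eta)v$;

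(b) $G(s\mathbf e_j)=0$ for $s\le0$, and $G(s\mathbf e_j)=g\mathbf e_j$ for $s\ge\ell$, with $0\le g\le\eta v$.

A stroke run backwards solves the same equation. The next lemma adds a coordinate that drives a given stroke back and forth.

**Lemma 3** *Suppose that $G$ has a stroke $Z$ of duration $h\le1/q$ and speed $v$. Then one can add $3(2k+1)$ units, with vectors $\eta(\mathbf e_{j+1}+\gamma\mathbf e_j)$ where $|\gamma|\le2$, and translate the origin, so as to obtain a stroke in $\mathbb R^{j+1}$ of duration $qh$ and speed*

$$
V=9v/(\eta h)^2 .
$$

*Up to this translation, its first $j$ coordinates run through $Z$ forwards and backwards $k$ times, and otherwise lie on the half-lines in (b). The $j$th coordinate has speed at most $20v$.*

**Proof.** Write $w=z_j$ and $x=z_{j+1}$. We construct the motion first and the units afterwards.

*The motion.* Divide $[0,qh]$ into $q$ phases of length $h$. In the even phases, the old coordinates run through $Z$, alternately forwards and backwards, and $\dddot x=0$.

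In the odd phases, called *turns*, the coordinates before $w$ vanish. The pair $(w,\dot w)$ must make one of the transitions

$$
(-vh/2,0)\to(0,v),\qquad(\ell,v')\to(\ell,-v'),\qquad(0,-v)\to(0,v),\qquad(0,-v)\to(-vh/2,0).
$$

The first and last of these are used in the first and last phases. We also require $\ddot w$ to have the same value at both ends of a turn, namely $g$ for the second transition and $0$ for the others.

On the $i$th third of a turn we solve the linear system

$$
\dddot x=\eta^2(\dot x+\gamma_i\dot w),\qquad \dddot w=\gamma_i\dddot x, \tag{10}
$$

where $\gamma\in[-2,2]^3$ is to be chosen for that turn. Both $x$ and $w$ are taken of class $C^2$, with $x(0)=\ddot x(0)=0$ and $\dot x(0)=V$.

*A priori bounds.* Suppose that the earlier turns have been chosen, and take any $\gamma$ for the current one. As long as $|\dot x-V|\le\eta V$ and $|\dot w|\le20v$, we have $|\dot x+\gamma_i\dot w-V|\le2\eta V$. Hence $0\le\dddot x\le2\eta^2V$ and, during a turn, $|\dddot w|\le27v/h^2$. The total duration is at most $1$, so integration gives

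$$
0\le\ddot x\le2\eta^2V,\qquad V\le\dot x\le(1+\eta^2)V,\qquad|\dot w|\le16v. \tag{11}
$$

These bounds are stronger than those assumed, so they hold throughout.

*Choice of $\gamma$.* For a turn starting at $t_0$, set

$$
W(s)=\frac{w(t_0+sh/3)-w(t_0)}{vh/3},\qquad0\le s\le3.
$$

Let $(\alpha,\alpha')$ be $(0,1)$, $(1,-1)$, $(-1,1)$ or $(-1,0)$, according to the transition. Then $W'(0)=\alpha+O(\eta)$, $W''(0)=O(\eta)$, and $W'''=\gamma_i+O(\eta)$ on $(i-1,i)$. The required value of $(W'',W',W)(3)$ is $(0,\alpha',\frac32(\alpha+\alpha'))+O(\eta)$. So the three end conditions take the form

$$
Q(\gamma-\bar\gamma)+R(\gamma)=0,\qquad
Q=\begin{pmatrix}1&1&1\\5/2&3/2&1/2\\19/6&7/6&1/6\end{pmatrix},\qquad
\bar\gamma=\frac{\alpha'-\alpha}2(1,0,-1),
$$

where $R$ is continuous and $O(\eta)$ on $[-2,2]^3$. Since $\det Q=-1$, Brouwer's theorem applied to $\bar\gamma-Q^{-1}R$ gives an exact solution $\gamma=\bar\gamma+O(\eta)$.

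With this choice, $W$ is within $O(\eta)$ in $C^1$ of the motion obtained from $\bar\gamma$ by dropping the error terms. The velocity of that motion varies strictly monotonically from $\alpha$ to $\alpha'$. It therefore stays strictly inside the appropriate half-line, $w\le0$ or $w\ge\ell$, except at those ends of the turn where its velocity is $\pm1$. At these ends, the true motion is exactly on the boundary too. Hence $w$ stays on the half-line when $k_0$ is large enough.

*The units.* To each third $[t',t'']$ of a turn associate the function $\xi=\eta(x+\gamma_iw)$. By (11), it is strictly increasing on all of $[0,qh]$. Add the unit with

$$
\beta=\eta(\mathbf e_{j+1}+\gamma_i\mathbf e_j),\qquad c=-\xi(t'),\qquad b=\xi(t'')-\xi(t').
$$

Along the motion, its force starts from zero, has derivative $\beta\dot\xi$ on $[t',t'']$, and is constant elsewhere.

By (10), the total new force on $x$ equals $\ddot x$. The total new force on $w$ has derivative $\dddot w$ during turns and is constant otherwise. Because $\ddot w$ has equal values at the ends of each turn, this force vanishes between turns and at the final time. During a turn, (b) shows that the old force is the constant $\ddot w(t_0)\mathbf e_j$. Thus the motion solves the new equation.

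Finally, the old coordinates begin and end at rest at $-(vh/2)\mathbf e_j$, where the old force vanishes. Move the origin to this point. The new units are at their lower bounds initially, and stay there if $x$ is decreased. They are at their upper bounds at the end, and stay there if $x$ is increased. With (11), this gives (a) and (b) for the new stroke. ■

**Proposition 2** *For $k\ge k_0$ and $L\ge1$, there is a problem satisfying (1), with $A=0$, $\|B\|\le1/8$, $L+1$ states and $3(2k+1)L$ controls, whose solution has the following property. The component $z_1$ crosses an interval of length $\ell_1\ge q^{-L(L+4)}$ exactly $(2k)^L$ times, in alternate directions.*

**Proof.** Put $h_j=q^{j-L-1}$, $v_{L+1}=1$ and $v_j=(\eta h_j/3)^2v_{j+1}$. In dimension one, $G=0$ has the stroke $t\mapsto v_1t$ of duration $h_1$. Apply lemma 3 $L$ times. We obtain a stroke $Z$ on $[0,1]$ whose first coordinate makes $(2k)^L$ crossings of length

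$$
\ell_1=v_1h_1=(3k)^{-2L}q^{-L(L+1)}q^{-L}\ge q^{-L(L+4)}.
$$

Take the vectors $\beta_i$ as columns of $B$. Use the bounds $[0,b_i]$, and set $\hat u_i=\beta_i\cdot Z(1)+c_i$ and $y_0=\mathbf e_{L+1}$. Then $z=Z-Z(1)$ solves (9), so it is optimal.

The absolute column sums of $B$ are at most $3\eta$, and its absolute row sums are at most $9(2k+1)\eta$. Hence $\|B\|^2\le81/k\le1/64$. Every coordinate has speed at most $2$, so $\beta_i\cdot Z+c_i$ is $6\eta$-Lipschitz. It also vanishes at some time, which gives $|\hat u_i|,b_i\le1$. ■

### 3.2 The size of the penalized solution

The *size* of a piecewise polynomial function, continuous or not, is the sum of $1+\text{degree}$ over its pieces. For a given problem, consider the least size of a function uniformly within $\delta>0$ of the solution $(y,z,u)$ of $(P_\varepsilon)$. Let $S(m,\varepsilon,\delta)$ be its supremum over all problems satisfying (1) with $m$ controls.

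**Theorem 2** *There are absolute constants $m_0$ and $c>0$ with the following property. Let $m\ge m_0$, $\varepsilon\ge0$ and $\theta=\max(\delta,\sqrt\varepsilon)=m^{-\lambda^2}$, with $\lambda\ge3$. Then*

$$
S(m,\varepsilon,\delta)\le(33m\lambda^2)^{\lambda+6}\log(1/\delta).
$$

*If moreover $\lambda\le cm$, then*

$$
S(m,\varepsilon,\delta)\ge\Big(\frac m{4\lambda}\Big)^{\lambda-3},
$$

*already for a problem with $A=0$ and fewer than $\lambda$ states. In particular, (3) holds when $\lambda\to\infty$ and $\log\log(1/\delta)=o(\log m)$.*

**Proof.** For the upper bound take $L=\lceil\lambda\rceil+3$, so that $m^{3-(L-1)^2}\le\theta/m$.

If $\sqrt\varepsilon<\theta/m$, then $\delta=\theta$. Apply proposition 1(i) to the solution of $(P)$. By lemma 1, the resulting function is within $\delta/m+C\delta/\sqrt m\le\delta$ of the solution of $(P_\varepsilon)$.

If $\sqrt\varepsilon\ge\theta/m$, theorem 1 applies. On each step, the Taylor polynomial of degree $d$ has error at most $Cm2^{-d}$, so a degree $d\le C\log(1/\delta)$ suffices.

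In both cases the size is at most $(6mL^2)^{L+2}\log(1/\delta)$. We conclude using $L\le\lambda+4\le7\lambda/3$.

For the lower bound take $L=\lfloor\lambda\rfloor-2$, and let $k$ be the largest integer with $3(2k+1)L\le m$. For small $c$ we have $k\ge k_0$ and $2k\ge m/(4\lambda)$. Use proposition 2, adding zero columns to $B$ to reach $m$ controls. Since $q\le m$,

$$
\ell_1\ge m^{4-(L+2)^2}\ge m^4\theta .
$$

By lemma 1, a function within $\delta$ of the solution of $(P_\varepsilon)$ is within $m\theta<\ell_1/2$ of the solution of $(P)$. Its $z_1$ component, minus the midpoint of the crossed interval, thus alternates in sign at $(2k)^L+1$ times. A piece of degree $d$ contains at most $d+1$ of these times. Hence the size exceeds $(2k)^L$.

Finally, $\lambda^2\le\log(1/\delta)$. In the stated regime we therefore have $\log\lambda=o(\log m)$, and both bounds equal $m^{(1+o(1))\lambda}$. ■

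**Remark 1** Consider any integrator with a piecewise polynomial dense output of accuracy $\delta$, however it chooses steps and orders. Take $\delta=\sqrt\varepsilon=m^{-\lambda^2}$, with $\lambda$ large and fixed. The lower bound shows that its output cannot have size polynomial in $n$, $m$ and $\log(1/\varepsilon)$. The examples have very narrow control intervals, but they are well conditioned, since $A=0$ and $\|B\|\le1/8$.

**Remark 2** Theorem 2 also gives the price of a prescribed order $r\ge6$. Consider bounds $S(m,0,\delta)\le C_rm^\alpha\delta^{-1/r}$, required for all $m\ge m_0$ and $\delta\le m^{-9}$. Taking $\lambda=r/2$ shows that $\alpha\ge r/4-3$ is necessary. Conversely, $\alpha=r/4+7$ is sufficient. Indeed $\lambda=r/4+\lambda^2/r-(\lambda-r/2)^2/r$, and $(33\lambda^2)^{\lambda+7}2^{-(\lambda-r/2)^2/r}$ is bounded in $\lambda$.

## 4 Application to the computation of the initial costate

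An algorithm might find the zero of the shooting function without describing the trajectory. We show that the exponent $\lambda$ appears in this problem too. Here $\lambda$ is a fixed integer, and constants in operation counts may depend on it.

### 4.1 An algorithm

**Theorem 3** *Let $\lambda\ge3$ and $|z_0|\le m/4$. Then $\Psi_0(z_0)$ can be computed within $m^{-\lambda^2-1}$ using $O((n+m)^2m^{\lambda+3})$ real arithmetic operations and comparisons. If $\|A\|,\|B\|\le1/4$, then $O(\log m)$ such evaluations give the zero of $\Psi_0$ within $m^{-\lambda^2}$.*

**Proof.** Let $L=\lambda+3$. Build the tree of intervals of proposition 1 depth first, from left to right, with two changes.

First, in (4) use computed values of $y(s)$ and $z(s)$. These are advanced across each leaf by (4) with $j=L$.

Second, enclose the roots in short brackets by Sturm sequences and bisection. Each bracket becomes a leaf with $\tilde u=0$. The tree has $O(m^L)$ nodes, so $O(\log m)$ bisections per root make the total length of the brackets at most $\mu_L/m$. Each node costs $O((n+m)^2)$ operations.

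Let $D(s)$ be the largest error in the values of $y$ or $z$ computed up to time $s$. At a node of level $j$ that is not a bracket,

$$
|u-\tilde u|\le\mu_j+13D(s).
$$

This follows by induction. The initial values are exact at level $0$. For $j\ge1$, the additional error in $\tilde z$ in (5) is at most $(3+9h+117h^2)D(s)\le13D(s)$.

On a leaf of length $l\le m^{-L}$, we have $\|T(t)\|\le e^l$ and $m\|e^{tA}-T(t)\|\le3l\mu_L$ for $|t|\le l$. Crossing the leaf therefore increases $D$ by at most $Cl(D+\mu_L)$, plus $Clm$ for a bracket. The discrete Gronwall lemma gives $D(1)\le C\mu_L\le m^{-\lambda^2-1}$.

Now let $\|A\|,\|B\|\le1/4$. For two $0$-extremals put $\Gamma=\sup|\Delta z|$. Then $|\Delta y|\le e^{1/4}\Gamma/16\le\Gamma/12$, so $|\Delta z(t)-\Delta z(0)|\le\Gamma/3$. It follows that $\Gamma\le\frac32|\Delta z(0)|$, and that $z_0\mapsto z_0-\Psi_0(z_0)$ is a contraction with ratio $1/2$. Its inexact iterates, started at $0$, have norm at most $C\sqrt m$ and reach the required accuracy in $O(\log m)$ steps. ■

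### 4.2 A conditional lower bound for all algorithms

We use the nonuniform form of the strong exponential time hypothesis, which originates in [7].

(H) There is no $\gamma>0$ such that, for every fixed clause width, satisfiability of conjunctive normal forms in $\nu$ variables can be decided with time and advice length $O(2^{(1-\gamma)\nu})$. The advice may depend only on the width and on $\nu$.

**Theorem 4** *Assume (H), and let $\lambda\ge64$. Consider problems satisfying (1) with $A=0$, $\|B\|\le1/4$, $n\le m$, and rational data of $O(\lambda^2\log m)$ bits each. No algorithm computes the zero of $\Psi_0$ within $m^{-\lambda^2}$ for all these problems in time $O(m^{\lambda-61})$. The same holds for $\Psi_\varepsilon$ when $\sqrt\varepsilon\le m^{-\lambda^2}$.*

**Proof.** Put $L=\lambda-60$. Split the variables of a formula into $L$ groups, adding dummy variables so that each group has $k=2^{\lceil\nu/L\rceil}$ assignments. For large $\nu$ there are at most $k$ distinct clauses.

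Let $z$ be the solution in proposition 2. A *round trip* consists of a forward run, the following turn and the backward run. Number from $1$ to $k$ the round trips of coordinate $j$ within a stroke of coordinate $j+1$. Keep these numbers when that stroke is reversed. Each round trip of coordinate $1$ then carries indices $(i_1,\dots,i_L)$, which we read as an assignment. Every assignment occurs.

*First layer of signals.* For $i<k$, consider the turn of coordinate $j$ between round trips $i$ and $i+1$. Put $\tau=h_j/3$ and $X=z_{j+1}/(v_{j+1}\tau)$. Let $c_0<\dots<c_3$ be the values of $X$ at the ends of the thirds of this turn. Define $\xi_{j,i}$, starting at rest at $0$, by

$$
\tau^2\ddot\xi_{j,i}=\sum_{l=1}^3\gamma_l\big[(X-c_{l-1})_+-(X-c_l)_+\big].
$$

In the time unit $\tau$, the final acceleration, velocity and position depend linearly on $\gamma$, with matrix $Q+O(\eta)$. So a bounded $\gamma$ makes them equal to $(0,0,1)$. A reversed stroke retraces this motion. Consequently, during a round trip of coordinate $1$, $\xi_{j,i}$ equals $1$ if $i<i_j$ and $0$ otherwise.

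For each clause $c$, there is thus an affine function $R_c$ of the $\xi_{j,i}$ that counts the groups whose current assignment does not satisfy $c$. Its coefficients are in $\{0,\pm1\}$ and its constant term is an integer. The number of false clauses is $N=\#\{c:R_c=L\}$.

Let $\omega$ be $z_1/\ell_1$, translated so that the crossed interval is $[0,1]$. When $0<\omega<1$, we have exactly $\dot\omega=\pm1/h_1$. Fix a nonzero $C^2$ cubic spline $\phi$ supported in $[0,1/2]$, with $0\le\phi\le1/2$. Define $H$ by $H=0$ on $(-\infty,0]$ and $H''(s)=\phi(s)-\phi(s-1/2)$. Then $H\ge0$, and $H$ is a positive constant on $[1,\infty)$.

The signal $\chi=H''(\omega)$ satisfies $\ddot\chi=h_1^{-2}H^{(4)}(\omega)$. The right-hand side is a linear combination of a fixed number of terms $(\omega-s)_+$.

*Second and third layers.* Put $\psi=(1-N)H(\omega)$ where $\omega>0$, and $\psi=0$ elsewhere. Since $N$ is constant on each round trip and $|\chi|\le1/2$,

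$$
h_1^2\ddot\psi=\chi_+-(-\chi)_+-\sum_c\Big[\big(\chi+R_c-L+\tfrac12\big)_+-\big(R_c-L+\tfrac12\big)_+\Big].
$$

Let $x^0=z/\ell_1$. Let $x^1$ collect the $\xi_{j,i}$ and $\chi$, minus their final values, which are $0$ or $1$. Let $x^2=\psi$, and define $x^3$ by $\ddot x^3=\psi_+$ and $\dot x^3(0)=x^3(1)=0$. For $l=1,2,3$, these signals satisfy equations of the form

$$
\ddot x^l=C_lv^l,\qquad v^l=(E_lx^{l-1}+f_l)_+,\qquad\dot x^l(0)=x^l(1)=0. \tag{12}
$$

Recall that $h_1=q^{-L}$. For large $k$, the number $M=k^{3L}$ therefore bounds $\|C_l\|$, $\|E_l\|$, $|x^l|$ and $|E_lx^{l-1}+f_l|$ for $l=1,2,3$.

We have $|x^3(0)|=\int_0^1(1-t)\psi_+\,dt$. This is zero if the formula is unsatisfiable. Otherwise $\psi=H(1)$ during a whole turn, and $|x^3(0)|\ge H(1)h_1^2/2\ge1/M$.

*The control problem.* Put $\zeta=M^{-6}$, $s_l=\zeta^{2l}\ell_1$ and $r_l=\zeta^{2l-1}\ell_1$. Regard the problem of proposition 2 as layer $0$. For $l=1,2,3$, add states with zero initial value, one for each component of $x^l$. Add controls with bounds $[0,1]$ and reference value $r_lf_l$. Their block column in $B$ contains $\zeta E_l^T$ in the rows of layer $l-1$, and $\zeta C_l$ in the rows of layer $l$. The new problem satisfies (1), with $\|B\|\le1/5$, $n\le m$ and $q\le m\le CkL$.

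Write the layers of its optimal $z$ and $u$ as $s_l\tilde x^l$ and $r_l\tilde v^l$. System (9) becomes

$$
\begin{aligned}
\ddot{\tilde x}^0&=G(s_0\tilde x^0)/s_0+\zeta^2E_1^T\tilde v^1,\\
\tilde v^l&=\Pi_{[0,1/r_l]}\big(E_l\tilde x^{l-1}+f_l+\zeta^2C_l^T\tilde x^l\big),\\
\ddot{\tilde x}^l&=C_l\tilde v^l+\zeta^2E_{l+1}^T\tilde v^{l+1},
\end{aligned}
$$

where $G$ is the force of layer $0$ and the last term is absent for $l=3$. Since $M\le1/r_l$, the positive part in (12) may be replaced by the same projection.

Let $\Delta_l=\sup|\tilde x^l-x^l|$ and $\Delta_l'=\sup|\tilde v^l-v^l|$. Let $\Delta$ be the largest of these seven numbers, and put $\rho=\zeta^2M(M+\Delta)$. The conditions $\dot x(0)=x(1)=0$ imply $\sup|x|\le\frac12\sup|\ddot x|$, and $G$ is 1-Lipschitz. Hence

$$
\Delta_0\le\rho,\qquad\Delta_l'\le M\Delta_{l-1}+\rho,\qquad\Delta_l\le M\Delta'_l+\rho .
$$

Thus $\Delta\le2M^6\rho$, which gives $\Delta\le4M^{-4}$. The last component of the zero of $\Psi_0$ therefore separates satisfiable from unsatisfiable formulas by a gap of at least

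$$
\frac{s_3}{2M}=\tfrac12M^{-37}\ell_1\ge\tfrac12m^{-L^2-115L}.
$$

*Rounding and conclusion.* Round the data to accuracy $m^{-\lambda^2}$, rounding the upper bounds upwards and preserving (1). The integral form of (9) is a contraction, so its solution moves by at most $Cm^{2-\lambda^2}$. By lemma 1, a penalty with $\sqrt\varepsilon\le m^{-\lambda^2}$ moves it by no more than that. Since $\lambda^2\ge L^2+120L$, these errors and the allowed error of the algorithm are negligible compared with the gap.

The data of layers $0$ and $1$ depend only on $k$ and $L$, and serve as advice. The whole problem can then be written in time $O(k^3)$. An algorithm running in time $O(m^{\lambda-61})=O(m^{L-1})$ would decide satisfiability in time $O(k^{L-1})=O(2^{(1-1/L)\nu})$, for every clause width. This contradicts (H). ■

## References

[1] F. Alvarez, J. Bolte, J.F. Bonnans, and F.J. Silva. Asymptotic expansions for interior penalty solutions of control constrained linear-quadratic problems. *Mathematical Programming*, 135:473–507, 2012.

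[2] J.F. Bonnans and T. Guilbaud. Using logarithmic penalties in the shooting algorithm for optimal control problems. Research Report RR-4237, INRIA, 2001.

[3] P. Brunovský. Regular synthesis for the linear-quadratic optimal control problem with linear control constraints. *J. of Differential Equations*, 38:344–360, 1980.

[4] A.L. Dontchev, W.W. Hager, and V.M. Veliov. Second-order Runge–Kutta approximations in control constrained optimal control. *SIAM J. on Numerical Analysis*, 38:202–226, 2000.

[5] J. Fearnley, P.W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. arXiv:2311.13738.

[6] M. Feischl, B. Grässle, and F. Zehetgruber. Computational math with neural networks is hard. arXiv:2505.17751.

[7] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. of Computer and System Sciences*, 62:367–375, 2001.

[8] A. Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. *Computational Complexity*, 19:305–332, 2010.

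[9] P. Malisani. Interior point methods in optimal control. arXiv:2309.01425.

[10] H.J. Sussmann. Bounds on the number of switchings for trajectories of piecewise analytic vector fields. *J. of Differential Equations*, 43:399–418, 1982.

[11] M. Telgarsky. Benefits of depth in neural networks. In *Conference on Learning Theory*, pages 1517–1539, 2016.

[12] M. Weiser. Interior point methods in function space. *SIAM J. on Control and Optimization*, 44:1766–1786, 2005.

[13] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348:357–365, 2005.
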